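# A two-thirds law for quantile crossing in long panels with many Gaussian covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted quantile curves are believed to cross more often when there are many covariates, and expectile and M-quantile losses are recommended as a remedy. We quantify both effects in a linear fixed effect model with independent and identically distributed errors. The panel length tends to infinity, and the number of Gaussian covariates is a fraction $\delta\in(0,1)$ of the sample size. For each loss, the curve fitted at a new covariate value converges in finite-dimensional distributions to a Gaussian process, which gives the exact limiting probability of crossing.

For the quantile loss, the increments of this process between levels at distance $\Delta$ are of order $\Delta^{2/3}$. The limit is locally a fractional Brownian motion of index $2/3$, in place of the classical index $1/2$, and it is monotone on no interval. A small Huber constant $c$ changes the size of the increments only when it is at least of order $\Delta^{2/3}$. Finally, we let $\delta\to0$ in the location-shift model with a positive Lipschitz error density. For bounded $c$ and levels away from 0 and 1, the limiting crossing probability vanishes if and only if $(c+\Delta)/\delta\to\infty$.

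**Keywords:** Quantile crossing, Expectile, M-quantile, fixed effects, high dimension, fractional Brownian motion.

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) and its fixed effect version (Koenker, 2004) fit each level separately, so the fit at a higher level may fall below the fit at a lower one. Expectiles (Newey and Powell, 1987) and M-quantiles (Breckling and Chambers, 1988) replace the check function by a differentiable loss. Danilevicz et al. (2024) use these losses for panel data. Their motivation includes three common beliefs: crossing gets worse with many covariates, expectile curves seldom cross, and M-quantiles withstand high dimension better than quantiles. The evidence for such statements is mainly numerical (Schnabel and Eilers, 2009; Waltrup et al., 2015). It does not tell how the number of covariates, the spacing of the levels and the Huber constant interact.

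With a fixed number of covariates and i.i.d. errors, the regression quantile process has a Brownian bridge limit (Gutenbrunner and Jurečková, 1992). Interpolation on a suitable grid then restores monotonicity with high probability (Neocleous and Portnoy, 2008). Chao et al. (2017) and Belloni et al. (2019) let the dimension grow, but much more slowly than the sample size. The fixed effect results of Galvao et al. (2020) and Barry et al. (2023) keep the number of covariates fixed. In these settings the estimation error vanishes, and so does crossing between fixed levels whose population curves are strictly ordered.

The error persists when the dimension is proportional to the sample size. For a single M-estimator, its size was found by El Karoui et al. (2013), Donoho and Montanari (2016) and Thrampoulidis et al. (2018). Bai et al. (2021) treat quantile regression at a single level. Crossing requires the joint law at two levels. The closest work is Koriyama et al. (2024), who describe the correlation between regularized M-estimators with differentiable losses by a contractive fixed point equation.

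For the check function, the corresponding fixed point becomes degenerate as the two levels merge, and this degeneracy produces a new exponent. We obtain three results for long panels with Gaussian covariates.

- Theorem 1 gives the joint limit at any finite set of levels for the three losses. Its proof combines known tools.
- Theorem 2 is the main result. Let $D$ be the standard deviation of the limiting gap between the fits at two levels. As the spacing $\Delta$ and the Huber constant $c$ tend to zero, we show that $A_0cD^2+BD^3\sim\Lambda\Delta^2$ with explicit positive constants. For quantiles, $D$ is therefore of order $\Delta^{2/3}$.
- Theorem 3 locates the threshold for crossing in the location-shift model when the ratio of covariates to observations is small. It also gives a distribution-free formula for quantiles at the threshold.

To our knowledge, Theorems 2 and 3 are new even for ordinary regression with one intercept, which is a special case. A cubic law of similar flavor was found, by nonrigorous methods, for near-optimal random matchings (Aldous and Percus, 2003).

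Section 2 presents the model, the estimators and their joint limit. Section 3 studies crossing. Section 4 concludes.

## 2 Model and estimation methods

### 2.1 The model

We observe $n$ subjects at $m$ times and put $N=nm$. The responses and the row vectors of covariates satisfy

$$
Y_{ij}=X_{ij}\beta+\alpha_i+U_{ij},\qquad X_{ij}=\mu_i+(x_{ij}^T,G_{ij}^T)\,\Omega . \tag{1}
$$

The slope $\beta$, the effects $\alpha_i$, the subject means $\mu_i$ and the nonsingular matrix $\Omega$ are arbitrary. The vector $G_{ij}\in\mathbb R^d$ is Gaussian, and $d$ is large. The vector $x_{ij}\in\mathbb R^p$ has fixed dimension, and the law of $U_{ij}$ may depend on it.

The case $p=0$ is the location-shift model. Location-scale models whose scale depends on $x_{ij}$ are also covered. The case $n=1$ is ordinary regression with an intercept.

### 2.2 Estimation methods: quantile, M-quantile and expectile losses

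Let $\psi_\tau(u)=|\tau-\mathbb 1_{u\le0}|$. We index the losses by $c\in[0,\infty]$:

i) for quantiles, $c=0$ and $\rho(u)=\psi_\tau(u)|u|$;

ii) for M-quantiles, $0<c<\infty$ and $\rho(u)=\psi_\tau(u)\{\frac{u^2}{2c}\mathbb 1_{|u|\le c}+(|u|-\frac c2)\mathbb 1_{|u|>c}\}$;

iii) for expectiles, $c=\infty$ and $\rho(u)=\psi_\tau(u)u^2/2$.

Up to constant factors, these are the losses of the QRFE, MQRFE and ERFE estimators in Danilevicz et al. (2024). Each estimator minimizes $\sum_{i,j}\rho(Y_{ij}-X_{ij}\beta'-\alpha_i')$. Use the coordinates $(\theta^T,b^T)^T=\Omega(\beta'-\beta)$ and $a_i=\alpha_i'-\alpha_i+\mu_i(\beta'-\beta)$. The criterion, divided by $N$, becomes

$$
F(a_1,\dots,a_n,\theta,b)=\frac1N\sum_{i,j}\rho\big(U_{ij}-a_i-x_{ij}^T\theta-G_{ij}^Tb\big). \tag{2}
$$

We write $(\hat a_i(\tau),\hat\theta(\tau),\hat b(\tau))$ for any estimator that minimizes $F$ up to $o_P(1)$.

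**Remark 1.** This includes the estimators with the LASSO penalty $\lambda\sum_i|\alpha_i'|$, provided that the penalty evaluated at an unpenalized solution is $o_P(N)$.

Draw a subject $I$ uniformly and a vector $G_*\sim N(0,I_d)$, independently of each other and of the data. Fix $x_*\in\mathbb R^p$ and put $X_*=\mu_I+(x_*^T,G_*^T)\Omega$. The curve fitted for subject $I$ at $X_*$, minus the constant $\alpha_I+X_*\beta$, is

$$
\hat Q(\tau)=\hat a_I(\tau)+x_*^T\hat\theta(\tau)+G_*^T\hat b(\tau).
$$

Two transforms of the loss are needed. The convex conjugate is $\rho^*(s)=cs^2/\{2\psi_\tau(s)\}$ with domain $[\tau-1,\tau]$ if $c<\infty$, and $\rho^*(s)=s^2/\{2\psi_\tau(s)\}$ with domain $\mathbb R$ if $c=\infty$.

For $\gamma>0$, let $\eta(w)$ minimize $\rho(w-v)+v^2/(2\gamma)$ over $v$. Put $\gamma_+=\gamma\tau$ and $\gamma_-=\gamma(1-\tau)$. For $\pm w\ge0$,

$$
\eta(w)=\pm\gamma_\pm\min\Big\{1,\frac{|w|}{c+\gamma_\pm}\Big\}\quad(c<\infty),\qquad 
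\eta(w)=\frac{\gamma_\pm\,w}{1+\gamma_\pm}\quad(c=\infty). \tag{3}
$$

The number $\eta(w)/\gamma$ is a subgradient of $\rho$ at $w-\eta(w)$. Away from the kinks, $0\le\eta'\le1$ and $\partial\eta/\partial\gamma=(1-\eta')\eta/\gamma$.

### 2.3 Asymptotic results

Write $z=(1,x^T)^T$ and $\vartheta=(a,\theta^T)^T$. We make the following assumptions.

**(A1)** The pairs $(x_{ij},U_{ij})$ are i.i.d. copies of a fixed pair $(x,U)$ with finite second moments. Moreover $Ex=0$, $Ezz^T$ is nonsingular, and $P(U=z^T\vartheta)=0$ for every $\vartheta$.

**(A2)** The $G_{ij}$ are i.i.d. $N(0,I_d)$ and independent of these pairs.

**(A3)** $m\to\infty$ and $d/N\to\delta\in(0,1)$.

No relation between $n$ and $m$ is imposed. Let $\xi\sim N(0,1)$ be independent of $(x,U)$, and put

$$
W=U-z^T\vartheta+r\xi,\qquad V=\eta(W),\qquad R=W-V .
$$

A single level is described by the system

$$
E[zV]=0,\qquad E[\xi V]=\delta r,\qquad E[V^2]=\delta r^2 . \tag{4}
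$$

For $r>0$, Gaussian integration by parts turns the second equation into $E\eta'(W)=\delta$. As in Bellec and Koriyama (2023), we solve the system through a convex program in $L^2$, whose norm we denote by $\|\cdot\|_2$. For $r\ge0$, let

$$
L(\vartheta,r)=\inf\big\{E\rho(W-V'):\ \|V'\|_2\le\sqrt\delta\,r\big\}.
$$

**Lemma 1.** Under (A1), system (4) has a unique solution $(\vartheta,r,\gamma)$ with $r,\gamma>0$. The pair $(\vartheta,r)$ is the unique minimizer of $L$, and the minimum is $L_*=E\rho(R)$. The solution and $V\in L^2$ are continuously differentiable in $(\tau,c)\in(0,1)\times[0,\infty)$, and in $\tau$ when $c=\infty$.

*Proof.* The function $L$ is convex and continuous. Fix $\vartheta$ and $r>0$. As $\gamma$ goes from $0$ to $\infty$, $EV^2$ increases strictly and continuously from $0$ to $EW^2>\delta r^2$. Thus exactly one $\gamma$ solves the third equation of (4), and it depends continuously on $(\vartheta,r)$.

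Put $S=V/\gamma$. The Fenchel and Cauchy–Schwarz inequalities give, for all $(\vartheta',r')$,

$$
L(\vartheta',r')\ge \ell_S(\vartheta',r'):=E\big[S(U-z^T\vartheta'+r'\xi)-\rho^*(S)\big]-r'\sqrt\delta\,\|S\|_2 . \tag{5}
$$

Since $S\in\partial\rho(R)$, both sides equal $E\rho(R)$ at $(\vartheta,r)$. The resulting subgradient $\gamma^{-1}(-E[zV],\,E[\xi V]-\delta r)$ is continuous, so it is the gradient of $L$. Hence the solutions of (4) correspond to the minimizers of $L$ with $r>0$.

*Existence.* Since $\delta<1$, there is a bounded odd function $\phi$ with $E[\xi\phi(\xi)]>\sqrt\delta\|\phi(\xi)\|_2$. Testing $W-V'$ against $\phi(\xi)$ shows that $E|W-V'|$ is at least a positive multiple of $r$, for every feasible $V'$. Also,

$$
E|W-V'|\ge E|z^T\vartheta|-E|U|-2r .
$$

As $\rho$ grows at least linearly, $L$ is coercive and has a minimizer.

To exclude $r=0$, put $S_0=\rho'(U-z^T\vartheta)$, which is almost surely defined and nonzero. With $V'=r\sqrt\delta S_0/\|S_0\|_2$, the derivative of $E\rho(W-V')$ at $r=0$ is $-\sqrt\delta\|S_0\|_2<0$.

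*Uniqueness and smoothness.* By (3), $V$ is locally Lipschitz in the parameters, with a square integrable Lipschitz constant. The variable $W$ almost surely avoids the kinks. Dominated convergence shows that $V$ is a $C^1$ function of $(\vartheta,r,\gamma,\tau,c)$ with values in $L^2$. This holds at $c=0$ too, because (3) makes sense for small negative $c$.

Denote by a dot any first-order variation that preserves (4). Then

$$
E[z\dot V]=0,\qquad E[\xi\dot V]=\delta\dot r,\qquad E[V\dot V]=\delta r\dot r .
$$

Using $\dot W=-z^T\dot\vartheta+\dot r\xi$ and $\dot R=\dot W-\dot V$, we obtain

$$
E[V\dot R]=0,\qquad E\big(\dot V-\dot rV/r\big)^2=-E[\dot V\dot R]. \tag{6}
$$

Now keep $(\tau,c)$ fixed and put $\nu=\dot\gamma/\gamma$. Then

$$
\dot V-\nu V=\eta'(W)(\dot W-\nu V),\qquad \dot R=\{1-\eta'(W)\}(\dot W-\nu V).
$$

Hence $E[\dot V\dot R]=E[\eta'(1-\eta')(\dot W-\nu V)^2]\ge0$. By (6), this forces $\dot V=\dot rV/r$ and $(1-\eta')(\dot V-\nu V)=0$. Since $(1-\eta')V\ne0$ for large $|W|$, we get $\nu=\dot r/r$. Consequently $\dot W=\nu V$ wherever $\eta'>0$.

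On $\{0<W<\gamma_+\}$ we have $V=\kappa W$ for a constant $\kappa>0$. Given $(x,U)$, the functions $\dot W$ and $\nu\kappa W$ are affine in $\xi$ and agree on an interval. Therefore $-z^T\dot\vartheta=\nu\kappa(U-z^T\vartheta)$ almost surely. By (A1), $\nu=0$ and $\dot\vartheta=0$.

The Jacobian of (4) in $(\vartheta,r,\gamma)$ is thus nonsingular at every solution. The minimizers of $L$ are isolated and form a convex set, so there is only one. The implicit function theorem gives the smoothness. ∎

From now on $(\vartheta,r,\gamma)$ denotes this solution. A tilde marks the quantities at a second level $\tilde\tau$, with the same $c$. Let $(\xi,\tilde\xi)$ be jointly standard normal with correlation $q\in[-1,1]$, independent of $(x,U)$, and put

$$
H(q)=\frac{E[V\tilde V]}{\delta r\tilde r}. \tag{7}
$$

**Lemma 2.** The map $H$ has a unique fixed point $q(\tau,\tilde\tau)$, and its iterates converge to it uniformly on $[-1,1]$. Moreover, $q(\tau,\tilde\tau)=1$ if and only if $\tau=\tilde\tau$.

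*Proof.* By (4) and Cauchy–Schwarz, the continuous map $H$ sends $[-1,1]$ into itself. For $|q|<1$, Gaussian interpolation gives

$$
H'(q)=E[\eta'(W)\tilde\eta'(\tilde W)]/\delta\ge0 .
$$

Also $1-H'(q)=E[\eta'(1-\tilde\eta')]/\delta>0$, because $(W,\tilde W)$ has full support. The fixed point is therefore unique. The iterates started at $-1$ and at $1$ converge monotonically to it and enclose all other iterates.

Finally, $H(1)=1$ exactly when $V/r=\tilde V/\tilde r$ for $\xi=\tilde\xi$. Letting $\xi\to\pm\infty$ in this equality gives $\gamma_+/\gamma_-=\tilde\gamma_+/\tilde\gamma_-$, that is, $\tau=\tilde\tau$. ∎

**Theorem 1.** Assume (A1)–(A3) and fix $c\in[0,\infty]$. For all levels $\tau,\tilde\tau\in(0,1)$, in probability,

$$
\hat a_I(\tau)\to a(\tau),\qquad\hat\theta(\tau)\to\theta(\tau),\qquad \hat b(\tau)^T\hat b(\tilde\tau)\to r\tilde r\,q(\tau,\tilde\tau).
$$

Hence the finite-dimensional distributions of $\hat Q$ converge to those of a Gaussian process $Q$ with mean $a(\tau)+x_*^T\theta(\tau)$ and covariance $r\tilde r\,q(\tau,\tilde\tau)$.

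*Proof.* We construct near-minimizers with known inner products, and then show that all near-minimizers are close to each other. Let $\mathbf G$ be the $N\times d$ matrix with rows $G_{ij}^T$.

*Step 1: Gaussian conditioning.* We use the device of Bolthausen (2014) and Bayati and Montanari (2011). Suppose that a fixed number of products $\mathbf Gv$ and $\mathbf G^Ts$ are computed in turn. Each argument may depend on the pairs $(x_{ij},U_{ij})$ and on the earlier products.

Before a product $\mathbf Gv$, add one vector to an orthonormal list $e_1,e_2,\dots$ in $\mathbb R^d$ so that the span of the list contains $v$. Then reveal the image of the new vector under $\mathbf G$. Treat the products $\mathbf G^Ts$ likewise, with a list $\bar e_1,\bar e_2,\dots$ in $\mathbb R^N$.

Let $\Pi$ and $\bar\Pi$ project on the orthogonal complements of the current lists. Given the past, $\bar\Pi\mathbf G\Pi$ has the law of $\bar\Pi\mathbf G'\Pi$, where $\mathbf G'$ is an independent copy of $\mathbf G$. On an enlarged probability space, the new vectors therefore satisfy

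$$
\bar\Pi\mathbf Ge_k=\bar\Pi g_k,\qquad \Pi\mathbf G^T\bar e_l=\Pi h_l,
$$

where each $g_k$ or $h_l$ is standard Gaussian and independent of the past. It follows that

$$
\mathbf Ge_k=\bar\Pi g_k+\sum_{l\text{ earlier}}\bar e_l\,h_l^Te_k .
$$

The vector $g_k-\bar\Pi g_k$ is $O_P(1)$, and so are the numbers $h_l^Te_k$ for later $l$. The same argument applies to $\mathbf G^T$. Put $\Xi=\sum_kg_ke_k^T$ and $\Upsilon=\sum_lh_l\bar e_l^T$. For $v$ and $s$ in the final spans,

$$
\mathbf Gv=\Xi v+\Upsilon^Tv+O_P(\|v\|),\qquad \mathbf G^Ts=\Upsilon s+\Xi^Ts+O_P(\|s\|). \tag{8}
$$

On these spans, $\Xi^T\Xi/N$ and $\Upsilon^T\Upsilon/d$ equal the identity up to $o_P(1)$.

The coordinates of the $g_k$ are i.i.d. and independent of the pairs $(x_{ij},U_{ij})$. Each average below involves a continuous function of at most quadratic growth. The law of large numbers therefore holds uniformly over bounded coefficient vectors $(e_k^Tv)_k$, so these coefficients may depend on the data.

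*Step 2: near-minimizers.* At each level, let $y\in\mathbb R^N$ have entries $U_{ij}-z_{ij}^T\vartheta$. We run the iteration of Donoho and Montanari (2016), started at its equilibrium as in Sur et al. (2019):

$$
W^t=y-\mathbf Gb^t+V^{t-1},\qquad V^t=\eta(W^t),\qquad b^{t+1}=b^t+\mathbf G^TV^t/d .
$$

Here $V^{-1}=0$ and $b^0=re_1$, where $e_1$ is a fixed unit vector whose image is revealed first. We claim that, for each fixed $t$,

$$
\|b^t\|=r+o_P(1),\qquad W^t=y-\Xi b^t+o_P(\sqrt N). \tag{9}
$$

This is exact for $t=0$. Assume it for $t$. The law of large numbers and Gaussian integration by parts give

$$
\Xi^TV^t/N=-E[\eta'(W)]\,b^t+o_P(1)=-\delta b^t+o_P(1).
$$

By (8), $b^{t+1}=\Upsilon V^t/d+o_P(1)$. Hence $\|b^{t+1}\|^2=\|V^t\|^2/d+o_P(1)=r^2+o_P(1)$, and $\Upsilon^Tb^{t+1}=V^t+o_P(\sqrt N)$. A second use of (8) proves (9) for $t+1$.

The same computation for two levels gives $(b^{t+1})^T\tilde b^{t'+1}=(V^t)^T\tilde V^{t'}/d+o_P(1)$. Thus

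$$
\cos(b^{t+1},\tilde b^{t'+1})=H\big(\cos(b^t,\tilde b^{t'})\big)+o_P(1).
$$

Apply Lemma 2 to distinct levels and to equal levels. There are constants $\epsilon_t\to0$ such that

$$
|(b^t)^T\tilde b^t-r\tilde rq(\tau,\tilde\tau)|\le\epsilon_t+o_P(1),\qquad\|b^t-b^{t-1}\|\le\epsilon_t+o_P(1). \tag{10}
$$

Put $R^t=(\mathrm{id}-\eta)(y-\Xi b^t)$. Since $y-\mathbf Gb^t=W^t-V^{t-1}$, relations (9) and (10) give

$$
\|y-\mathbf Gb^t-R^t\|\le\sqrt N\{\epsilon_t+o_P(1)\}. \tag{11}
$$

Let $\bar F(\theta',b)$ be the minimum of $F$ over the intercepts. By (11),

$$
\bar F(\theta,b^t)\le L_*+O(\epsilon_t)+o_P(1).
$$

*Step 3: a lower bound.* We use Gordon's inequality in the form given by Thrampoulidis et al. (2015). Let $b$ and $s$ range over compact sets, let $\varphi$ be continuous, and let $g,h$ be independent standard Gaussian vectors. Then, for every real $u$,

$$
P\Big(\min_b\max_s\{s^T\mathbf Gb+\varphi(b,s)\}<u\Big)\le2P\Big(\min_b\max_s\{\|b\|g^Ts+\|s\|h^Tb+\varphi(b,s)\}\le u\Big).
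$$

Fix $\epsilon\in(0,r)$, and let $\Gamma$ be the compact set of pairs $(\theta',r')$ with $\max\{\|\theta'-\theta\|,|r'-r|\}=\epsilon$. By Lemma 1 and coercivity, there is $\kappa>0$ such that $\min_{a'}L(a',\theta',r')\ge L_*+3\kappa$ on $\Gamma$.

Fix a point of $\Gamma$, and let $S$ be the variable in (5) at the minimizing $a'$. Then $ES=0$. Let $\mathcal S$ be the compact set of vectors $s$ with entries in the domain of $\rho^*$, zero sum in every subject, and $\|s\|^2\le N(ES^2+1)$. By Fenchel's inequality,

$$
N\bar F(\theta',b)\ge\max_{s\in\mathcal S}\Big\{-s^T\mathbf Gb+\sum_{i,j}\big[s_{ij}(U_{ij}-x_{ij}^T\theta')-\rho^*(s_{ij})\big]\Big\}.
$$

Apply Gordon's inequality on the sphere $\|b\|=r'$, conditionally on the pairs $(x_{ij},U_{ij})$. It replaces $-s^T\mathbf Gb$ by a quantity that is at least $r'(g^Ts-\|s\|\|h\|)$.

Let $S_{ij}$ be $S$ evaluated at $(x_{ij},U_{ij},g_{ij})$, with subject means $\bar S_i$. Take $s_{ij}=S_{ij}-\bar S_i$, divided by $1+|\bar S_i|/\min(\tau,1-\tau)$ when $c<\infty$. Then $s\in\mathcal S$ with probability tending to one, and

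$$
N^{-1}\sum_{i,j}(s_{ij}-S_{ij})^2=O_P(1/m).
$$

The auxiliary value divided by $N$ is therefore at least $\ell_S(a',\theta',r')+o_P(1)\ge L_*+3\kappa+o_P(1)$.

With probability tending to one, $\|\mathbf G\|\le3\sqrt N$ and $\bar F$ has a bounded Lipschitz constant on any fixed ball. A finite net of $\Gamma$ then shows that, with probability tending to one,

$$
\bar F(\theta',b)>L_*+\kappa\quad\text{whenever }(\theta',\|b\|)\in\Gamma . \tag{12}
$$

*Step 4: the slopes.* For $t$ large and fixed, the convex set $\{\bar F\le L_*+\kappa\}$ contains $(\theta,b^t)$ and $(\hat\theta,\hat b)$ with probability tending to one. By (12) and connectedness, all its points satisfy $\|\theta'-\theta\|<\epsilon$ and $|\|b\|-r|<\epsilon$. This applies to the midpoint of the two points as well. The parallelogram identity gives

$$
\|\hat b-b^t\|^2\le4(r+\epsilon)^2-4(r-\epsilon)^2=16r\epsilon .
$$

Together with (10), this proves the limits of $\hat\theta$ and of the inner products.

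*Step 5: the intercepts.* By (11) and Step 4, the array $U_{ij}-a-x_{ij}^T\hat\theta-G_{ij}^T\hat b$ is arbitrarily close to $R^t$ in mean square when $t$ is large. Markov's inequality transfers this approximation to the random subject $I$. The uniform law of large numbers within that subject gives, for each $u$,

$$
\frac1m\sum_j\rho\big(U_{Ij}-a-u-x_{Ij}^T\hat\theta-G_{Ij}^T\hat b\big)\to E\rho(R-u)
$$

in probability. The limit is strictly convex because $R$ has full support. It is minimal at $u=0$ because $V/\gamma\in\partial\rho(R)$ and $EV=0$. By Markov's inequality again, $\hat a_I-a$ minimizes the left side up to $o_P(1)$. Convexity gives $\hat a_I\to a$.

Finally, given the data, the variables $G_*^T\hat b(\tau)$ are jointly Gaussian with covariances $\hat b(\tau)^T\hat b(\tilde\tau)$. ∎

## 3 Crossing study

### 3.1 Measures of crossing

Let $\Delta=\tilde\tau-\tau>0$ and $q=q(\tau,\tilde\tau)$. The variance of $Q(\tilde\tau)-Q(\tau)$ is

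$$
D^2=D_0^2+(\tilde r-r)^2,\qquad D_0^2=2r\tilde r(1-q)>0 .
$$

We measure crossing at $x_*=0$, which is no restriction in the location-shift model. By Theorem 1,

$$
P\big(\hat Q(\tilde\tau)<\hat Q(\tau)\big)\to P_\times:=\Phi\Big(-\frac{\tilde a-a}{D}\Big), \tag{13}
$$

where $\Phi$ is the standard normal distribution function.

The analysis of $D$ rests on a form of the fixed point equation in which all terms are nonnegative. Let $E_t$ denote expectation when $\xi$ and $\tilde\xi$ have correlation $1-t^2/(2r\tilde r)$. Put

$$
A=E[\eta'(W)\{1-\eta'(W)\}],\qquad J(t)=E_t\{\eta'(W)-\tilde\eta'(\tilde W)\}^2 .
$$

Since $H(q)=q$, we have $1-H(1)=\int_q^1(1-H')$. Multiply this identity by $2\delta r\tilde r$, and use (4) and $E\eta'=E\tilde\eta'=\delta$. This gives

$$
r\tilde r\,E_0\Big(\frac{\tilde V}{\tilde r}-\frac Vr\Big)^2=2\int_0^{D_0}\big(\delta-E_t[\eta'\tilde\eta']\big)\,t\,dt=\frac{A+\tilde A}2D_0^2+\int_0^{D_0}J(t)\,t\,dt . \tag{14}
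$$

For the check function, $\eta'$ takes only the values 0 and 1. Then $A=0$, and the quadratic term disappears.

### 3.2 Close levels

A dot now denotes the derivative in $\tau$, and $f_W$ denotes the density of $W$. Put $\Lambda=E(\dot V-\dot rV/r)^2$.

**Theorem 2.** Assume (A1) and fix $\delta\in(0,1)$. Let both levels $\tau<\tilde\tau$ tend to $\tau_0\in(0,1)$.

i) If $c\in(0,\infty]$ is fixed, then $D/\Delta\to(\dot r^2+\Lambda/A)^{1/2}\in(0,\infty)$, where the limit is evaluated at $\tau_0$.

ii) If $c=0$, or if $c\to0$ at any rate, then

$$
A_0\,c\,D^2+B\,D^3\sim\gamma\,\dot a\,\Delta^2 . \tag{15}
$$

Here $\dot a>0$, all constants are evaluated at $(\tau,c)=(\tau_0,0)$, and

$$
A_0=\frac{P(0<W<\gamma_+)}{\gamma_+}+\frac{P(-\gamma_-<W<0)}{\gamma_-},\qquad B=\frac13\sqrt{\frac2\pi}\,\{f_W(\gamma_+)+f_W(-\gamma_-)\}.
$$

*Proof.* *The left side of (14).* By Lemma 1, it equals $\{\Lambda+o(1)\}\Delta^2$.

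We have $\Lambda>0$. Otherwise $V/r$ would have zero derivative almost surely. Taking $|\xi|$ large, both $\gamma_\pm/r$ would then have zero derivative if $c<\infty$, and both $\gamma_\pm$ would if $c=\infty$. Either conclusion contradicts $\gamma_+/\gamma_-=\tau/(1-\tau)$.

At $c=0$, we have $\dot R=0$ almost surely on $\{R=0\}$, and $\dot V=\dot\gamma V/\gamma+\gamma$ on $\{R\ne0\}$. Use (6), $E\dot V=0$ and $Ex=0$. This gives

$$
\Lambda=-E[\dot V\dot R]=-\gamma E\dot R=\gamma\dot a .
$$

In particular, $\dot a>0$.

*The right side of (14).* The map $H$ converges uniformly to the map for two equal levels, whose only fixed point is 1. Hence $D_0\to0$.

To evaluate $J(t)$ for $t\le D_0$, put $W^\circ=U-z^T\vartheta+r\tilde\xi$. Given $(x,U)$, both $\tilde\eta'(\tilde W)$ and $\eta'(W^\circ)$ are step functions of $\tilde\xi$. Their heights differ by $O(\Delta)$, and their jump points differ by $O(\Delta(\|z\|+|U|))$. Therefore

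$$
J(t)=E_t\{\eta'(W)-\eta'(W^\circ)\}^2+O(\Delta).
$$

The difference $W-W^\circ$ has law $N(0,t^2r/\tilde r)$ and is independent of the midpoint $(W+W^\circ)/2$. The density of the midpoint is a Gaussian convolution. It is uniformly Lipschitz and converges to $f_W$. Thus a kink $w$ of $\eta$ lies between $W$ and $W^\circ$ with probability $t\sqrt{2/\pi}\{f_W(w)+o(1)\}$. Two kinks do so with probability $o(t)$. Uniformly in $t\le D_0$,

$$
J(t)=t\sqrt{\frac2\pi}\Big\{\sum_{w}j_w^2f_W(w)+o(1)\Big\}+O(\Delta), \tag{16}
$$

where $j_w$ is the jump of $\eta'$ at the kink $w$.

*Case i).* Here $A>0$, and the last integral in (14) is $o(D_0^2)$. Hence $AD_0^2\sim\Lambda\Delta^2$, which gives the claim.

*Case ii).* By (3), both $A$ and $\tilde A$ equal $c\{A_0+o(1)\}$. The jumps at $\pm(c+\gamma_\pm)$ tend to one in absolute value, and the jump at 0 tends to zero. So (14) and (16) give

$$
\{\gamma\dot a+o(1)\}\Delta^2=\{A_0+o(1)\}cD_0^2+\{B+o(1)\}D_0^3+O(\Delta D_0^2).
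$$

The right side is $o(D_0^2)$, so $\Delta=o(D_0)$. The last term is then $o(D_0^3)$. Since $\tilde r-r=O(\Delta)$, we also have $D\sim D_0$. This proves (15). ∎

**Corollary 1.** Assume (A1), fix $\delta\in(0,1)$, and let $c=0$. Put $K_\tau=(\gamma\dot a/B)^{1/3}$. As $h\downarrow0$, the finite-dimensional distributions of

$$
u\mapsto\frac{Q(\tau+hu)-Q(\tau)}{K_\tau h^{2/3}}
$$

converge to those of standard fractional Brownian motion with Hurst index $2/3$. As $\Delta\to0$,

$$
P_\times=\frac12-\frac{\dot a+o(1)}{\sqrt{2\pi}\,K_\tau}\,\Delta^{1/3}.
$$

The process $Q$ has a continuous version, which is almost surely monotone on no interval. For $c>0$, in contrast, $Q$ has a version with locally absolutely continuous paths.

*Proof.* By (15), $D\sim K_\tau\Delta^{2/3}$. The rescaled process is Gaussian, its mean is $O(h^{1/3})$, and its increment variances tend to $|u-v|^{4/3}$. This gives the first claim. The second follows from (13), and continuity follows from Kolmogorov's criterion.

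Consider the probability that $k$ consecutive increments of length $h$ have the same sign. As $h\downarrow0$, it tends to the corresponding probability for fractional Gaussian noise. That probability tends to zero as $k\to\infty$, by ergodicity. So $Q$ is monotone on a given rational interval with probability zero.

For $c>0$, Theorem 2 i) shows that $\tau\mapsto Q(\tau)$ is locally Lipschitz in $L^2$. It is therefore the integral of its mean square derivative, and Fubini's theorem gives the stated version. ∎

**Remark 2.** Equation (15) shows how much Huber smoothing is needed. If $c=o(\Delta^{2/3})$, then $D$ is asymptotically the same as for quantiles. If $c\to0$ and $c/\Delta^{2/3}\to\infty$, then $D\sim\Delta\{\gamma\dot a/(A_0c)\}^{1/2}$, which is of smaller order.

### 3.3 The number of covariates

We now let $\delta\to0$ in the limiting probability (13).

**Theorem 3.** Let $p=0$, and let $U$ have finite variance and a positive Lipschitz density $f$ on $\mathbb R$. Let $\delta\to0$. The levels $\tau<\tilde\tau$ may vary with $\delta$ in a fixed compact subinterval of $(0,1)$.

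i) Let $c$ vary in a fixed interval $[0,c_0]$, and put $\omega=(c+\Delta)/\delta$. Then $P_\times\to0$ if and only if $\omega\to\infty$. If $\omega\to0$, then $P_\times\to1/2$.

ii) For expectiles, $P_\times\to0$ for every spacing $\Delta$.

iii) For quantiles with $\Delta/\delta\to y\in(0,\infty)$, we have $P_\times\to\Phi(-y/\sigma)$. Here $\sigma$ is the unique positive solution of

$$
E\chi(y+\sigma\xi)=y^2,\qquad\chi(t)=\tfrac13\big\{|t|^3-(|t|-1)_+^3\big\}. \tag{17}
$$

*Proof.* The symbols $\lesssim$ and $\asymp$ hide constants that are uniform in the levels, in $c$ and in small $\delta$.

*Step 1: one level.* The coercivity bound in Lemma 1 is uniform for $\delta\le1/2$, so $|a|+r\lesssim1$. Hence $f_W$ is bounded above, and bounded below on fixed compact sets. By (3), $E\eta'(W)\asymp\min(\gamma,1)$. Thus $\gamma\asymp\delta$.

Regard $M_0=EV/\gamma$, $M_1=-\partial M_0/\partial a$ and $M_2=EV^2/\gamma^2$ as functions of $(a,r,\gamma,\tau)$. Let $F_r$ be the distribution function of $U+r\xi$, and put $w_\pm=c+\gamma_\pm$. For $c\le c_0$,

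$$
M_0=\int_0^1\big[\tau\{1-F_r(a+tw_+)\}-(1-\tau)F_r(a-tw_-)\big]dt,
$$

$$
M_2=\int_0^12t\big[\tau^2\{1-F_r(a+tw_+)\}+(1-\tau)^2F_r(a-tw_-)\big]dt .
$$

Since $f$ is Lipschitz, the three functions have bounded first partial derivatives. Moreover $M_1$, $M_2$ and $\partial M_0/\partial\tau$ are all $\asymp1$.

These properties also hold for expectiles. There, by (3), the three functions are combinations of $E(\pm W)_+$, $P(\pm W>0)$ and $E(\pm W)_+^2$ with smooth coefficients.

System (4) reads

$$
M_0=0,\qquad\gamma M_1=\delta,\qquad\gamma^2M_2=\delta r^2 .
$$

In particular, $r^2\asymp\delta$. Put $\mathcal K=|\dot\gamma|/\gamma+|\dot r|/r$. Differentiating the three equations gives

$$
\dot a=\frac{\partial M_0/\partial\tau}{M_1}+O(\sqrt\delta\,\mathcal K),\qquad\mathcal K\lesssim1+|\dot a|+\sqrt\delta\,\mathcal K .
$$

So $\mathcal K\lesssim1$ and $\dot a\asymp1$. Therefore

$$
\tilde a-a\asymp\Delta,\qquad|\tilde r/r-1|\lesssim\Delta,\qquad|\tilde\gamma_\pm-\gamma_\pm|\lesssim\delta\Delta,\qquad\|\tilde\eta(\tilde W)-\eta(\tilde W)\|_2\lesssim\delta\Delta . \tag{18}
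$$

By (13), it remains to study $D/\Delta$.

*Step 2: upper bounds on $D$.* At the correlation $q(\tau,\tilde\tau)$, equations (4) and (7) give

$$
\delta D^2=E(\tilde V-V)^2 . \tag{19}
$$

The shift $T=\tilde W-W$ has law $N(a-\tilde a,D^2)$ and is a function of $(\xi,\tilde\xi)$.

For expectiles, $\eta'\lesssim\delta$. By (18) and (19), $\delta D^2\lesssim\delta^2(D^2+\Delta^2)$. So $D/\Delta\to0$, which proves ii).

For $c\le c_0$, the function $\eta$ has total increase $\gamma$ and slope $\lesssim\delta/(c+\delta)$. Hence

$$
k(t):=\int\{\eta(w+t)-\eta(w)\}^2dw\lesssim\delta^2\min\Big\{|t|,\frac{t^2}{c+\delta}\Big\}.
$$

Integrating first over $U$ in (19), we obtain

$$
D^2\lesssim\delta\min\Big\{D+\Delta,\frac{D^2+\Delta^2}{c+\delta}\Big\}+\delta\Delta^2\lesssim\frac{D^2+\Delta^2}{\omega}. \tag{20}
$$

If $\omega\to\infty$, then $D/\Delta\to0$ and $P_\times\to0$.

*Step 3: lower bounds on $D$.* Suppose that $\omega$ is bounded along a subsequence, and let the constants depend on the bound. Then $w_\pm\asymp\delta$, $\eta'\asymp1$ on $(-w_-,w_+)$, and $\Delta\lesssim\delta$.

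Take $\xi=\tilde\xi$. The event $\{|\xi|\le1,\ 0<W<w_+\}$ has probability $\gtrsim\delta$. On it, (18) gives $W-\tilde W\asymp\Delta$, and so $\eta(W)-\eta(\tilde W)\gtrsim\Delta$. Also, $\|(\tilde r/r-1)V\|_2\lesssim\delta\Delta$. Together with the last bound in (18), this shows that the left side of (14) is $\gtrsim\delta\Delta^2$.

The middle expression in (14) is at most $\delta D^2$. Thus $D\gtrsim\Delta$, and $P_\times$ stays away from zero along the subsequence.

Next, (3) gives $A+\tilde A\lesssim c$. For $t\le D_0$, the variables $W$ and $\tilde W$ fall in corresponding linear pieces of $\eta$ and $\tilde\eta$, except with probability $\lesssim D+\Delta$. The slopes on corresponding pieces differ by $O(\Delta)$. So $J(t)\lesssim D+\Delta$, and (14) yields

$$
\delta\Delta^2\lesssim D^2(c+\Delta+D).
$$

Consequently $(\Delta/D)^2\lesssim\omega(1+D/\Delta)$. If $\omega\to0$, this forces $\Delta/D\to0$ and $P_\times\to1/2$. Part i) is proved.

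*Step 4: the critical spacing.* Let $c=0$ and $\Delta/\delta\to y$. By Step 1, $\partial M_0/\partial\tau\to1$ and $f(a)\sim M_1=\delta/\gamma$. Hence $(\tilde a-a)/\gamma\to y$. The first bound in (20) gives $D\lesssim\delta$, so we may pass to a subsequence on which $D/\gamma\to\sigma$.

Direct integration gives $k(t)=\gamma^3k_0(t/\gamma)$ with $k_0(t)=t^2-\chi(t)$. Given $(\xi,\tilde\xi)$, the density of $W$ at $w$ is $f(a)+O(|w|+r|\xi|)$. Only the values $|w|\le\gamma+|T|$ contribute to $k(T)$. Divide (19) by $\delta\gamma^2$ and use (18). In the limit,

$$
\sigma^2=Ek_0(y+\sigma\xi),
$$

which is (17). The function $\chi$ is strictly convex. So $E\chi(y+\sigma\xi)$ increases strictly in $\sigma\ge0$, from $\chi(y)<y^2$ to infinity. The root is therefore unique and positive, and iii) follows from (13). ∎

**Remark 3.** Formula (17) depends on neither the error density nor the level. As $y\to\infty$, it gives $\sigma^2\sim y$, the classical Brownian scaling. As $y\to0$, it gives $\sigma^3\sim\frac32\sqrt{\pi/2}\,y^2$, the two-thirds law. The change occurs when $\Delta$ is of order $\delta$. For $y=1$, we get $\sigma\approx0.91$ and a crossing probability of about $0.14$.

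## 4 Conclusion

In long panels with proportionally many Gaussian covariates, quantile, M-quantile and expectile fits all cross with a positive limiting probability, given by (13). The losses differ at close levels. The M-quantile and expectile limits are absolutely continuous, while the quantile limit has local index $2/3$ and is nowhere monotone. In the location-shift model of Theorem 3, with bounded Huber constant, crossing becomes rare exactly when the number of covariates per observation is small compared with $c+\Delta$. This gives a precise form to the motivation of Danilevicz et al. (2024).

The results concern finitely many levels and a new covariate value. Theorem 3 takes the limit in the sample size before the limit in $\delta$. Panels of fixed length, serially dependent errors and non-Gaussian high-dimensional covariates are not covered.
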